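# Optimal allocation for global confidence bands in stratified sampling of curves: convexity and a critical sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mean curve is estimated from a stratified sample, it is natural to allocate the sample so that the global confidence band is as narrow as possible at a fixed coverage $1-\alpha$. We ask whether this problem is convex, as Neyman's is. The answer depends on a critical sampling rate $\tau(\alpha)$. We prove that it lies strictly between $1/2$ and $3/4$ and that $3/4-\tau(\alpha)$ is of exact order $1/\log(1/\alpha)$ as $\alpha\to0$. For 95% bands, the maximal and the average width are convex in the sample sizes whenever no stratum is sampled at a rate above 0.610, whatever the covariance functions. Convexity can fail at rate 0.702, and at slightly higher rates two mirror-image strata may need different sample sizes. The main tool is an inequality for convex sets of large Gaussian measure. It replaces the geometric mean in the strong (B) theorem by a power mean whose exponent tends to one at the optimal order, and for small $\alpha$ it needs no symmetry.

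**Keywords.** (B) theorem; Functional data; Gaussian measure of convex sets; Neyman allocation; Optimal transport; Survey sampling.

## 1. Introduction

A network operator who cannot collect the load curves of all its customers can sample them and report the mean curve with a global confidence band. Cardot & Josserand (2011) developed this approach and found the stratified allocation that minimises the integrated variance. They named the maximal and the average width of the band as natural criteria, and left these aside.

Their experiment shows that coverage must enter such criteria. Their nominal 95% band covered the mean curve in 93.8% of simple random samples, but in only 88.1% of optimally stratified ones. Designs should therefore be compared at equal true coverage, which can be attained by simulation (Cardot et al., 2013). The width is then determined by the law of the supremum of a Gaussian process and has no explicit form. This leads to the question studied here: if two allocations each give a band of a prescribed width, does their average do so too? Without this property a locally optimal allocation need not be optimal.

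As far as we know, the question has not been considered. Kuriki & Wynn (2019) met a non-convex band criterion in regression design, and Bastian (2026) uses log-concavity to optimise the shape of a band when the covariance is fixed.

The closest results belong to convex geometry. The strong (B) theorem of Cordero-Erausquin et al. (2004) states that the Gaussian measure of a symmetric convex set is log-concave in the logarithms of the standard deviations of the coordinates. It fails without symmetry (Nayar & Tkocz, 2013). Its stability was studied by Herscovici et al. (2023) and Putterman (2026), and extensions are given by Cordero-Erausquin & Eskenazis (2025) and Milman et al. (2026). The (B) theorem answers our question, for bands of constant width, at sampling rates up to $1/2$. We show that no argument that ignores the confidence level can go further. We then use the level, with the help of optimal transport, to approach the rate $3/4$.

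## 2. Notation and basic properties

A population of $N$ continuous curves $Y_k(t)$, $t\in[0,T]$, with mean $\mu_N$, is split into $H$ strata. Stratum $h$ has size $N_h$ and covariance function $\gamma_h$. Independent simple random samples $s_h$ of sizes $n_h$ are drawn without replacement, and $\mu_N$ is estimated by
$$\widehat\mu_{\rm strat}(t)=\frac1N\sum_{h=1}^H\frac{N_h}{n_h}\sum_{k\in s_h}Y_k(t).$$
The integrated variance is a convex function of $(n_1,\dots,n_H)$. The rule of Cardot & Josserand (2011) that minimises it is, asymptotically,
$$n_h\propto N_h\Big\{\int_0^T\gamma_h(t,t)\,dt\Big\}^{1/2}.\tag{1}$$

A stratum sampled at rate $x$ contributes an error proportional to $s(x)=\{(1-x)/x\}^{1/2}$. Differentiation gives
$$\frac{s'}{s}=-\frac1{2x(1-x)},\qquad \frac{ss''}{s'^2}=3-4x,\qquad (s^p)''=p\,s^{p-2}s'^2\,(p+2-4x).\tag{2}$$
Hence, for $0<p\le1$, the function $s^p$ is decreasing and strictly convex on $(0,1/2+p/4]$.

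We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 3. Convexity of the width

### 3.1. Assumptions

*Assumption* 1. As $N\to\infty$, $N_h/N\to W_h>0$ and $n_h/N_h\to f_h\in(0,1)$.

*Assumption* 2. The process $\surd N(\widehat\mu_{\rm strat}-\mu_N)$ converges in distribution in $C[0,T]$ to
$$X_f=\sum_{h=1}^H s(f_h)Z_h .$$
Here the $Z_h$ are independent, centred, continuous Gaussian processes with covariances $W_h\lim\gamma_h$, not all zero.

Assumption 2 is the functional Central Limit Theorem of Cardot & Josserand (2011) for this design. For a continuous function $b>0$, the band $\widehat\mu_{\rm strat}\pm b/\surd N$ has asymptotic coverage $\mathbb P(|X_f|\le b\text{ on }[0,T])$. Let $\rho(b)$ be either $\max_t b(t)$ or $T^{-1}\int_0^Tb(t)\,dt$. The best half-width allowed by the rates $f=(f_1,\dots,f_H)$ is
$$\omega(f)=\inf\{\rho(b):\ \mathbb P(|X_f|\le b\text{ on }[0,T])\ge1-\alpha\},\qquad 0<\alpha<1 .$$
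It is positive, and it does not increase with any $f_h$, by the inequality of Anderson (1955). Multiplying every $s(f_h)$ by a constant multiplies $\omega$ by that constant.

The *critical rate* $\tau(\alpha)$ is the supremum of the $x<1$ such that the sets $\{f\in(0,x]^H:\omega(f)\le w\}$ are convex for all $H$, $Z_1,\dots,Z_H$ and $w$. Our bounds on it hold for both choices of $\rho$.

### 3.2. A Gaussian inequality

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. For $\sigma\in(0,\infty)^d$ put $P(K,\sigma)=\mathbb P(\sigma G\in K)$, with products and powers of vectors taken coordinatewise. Define
$$\delta_\alpha=\frac{2z\phi(z)}{1-\alpha}\in(0,1),\qquad z=\Phi^{-1}(1-\alpha/2).$$
For $\alpha<1/2$ we also use a constant $\kappa_\alpha$, given explicitly in (A4), which satisfies $\kappa_\alpha\log(1/\alpha)\to2$ as $\alpha\to0$.

**Proposition 3.1.** *Let $K_0,K_1\subset\mathbb R^d$ be closed convex sets with $P(K_i,\sigma_i)\ge1-\alpha$ for $i=0,1$. Suppose that either*

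*(i) $K_0$ and $K_1$ are symmetric about the origin and $0<p\le\dfrac12-\dfrac{3\delta_\alpha^2}{2+4\delta_\alpha}$, or*

*(ii) $\alpha<1/2$ and $0<p\le1-\kappa_\alpha$.*

*For $\lambda\in[0,1]$, let $K_\lambda=(1-\lambda)K_0+\lambda K_1$ and $\sigma_\lambda=\{(1-\lambda)\sigma_0^p+\lambda\sigma_1^p\}^{1/p}$. Then*
$$P(K_\lambda,\sigma_\lambda)\ge P(K_0,\sigma_0)^{1-\lambda}P(K_1,\sigma_1)^{\lambda}.\tag{3}$$

The exponents do not depend on $d$, and the bound in (i) is positive for every $\alpha$. The strong (B) theorem is inequality (3) with $K_0=K_1$ symmetric and $p\to0$. Power means increase with $p$, so for symmetric sets a larger exponent gives a stronger inequality. The proofs are in the Appendix.

### 3.3. The critical sampling rate

Let $p_\alpha$ be the largest exponent allowed by (i) or (ii), and put $\tau_-(\alpha)=1/2+p_\alpha/4$.

**Proposition 3.2.** *Under Assumptions 1–2, the function $\omega$ is convex on $(0,\tau_-(\alpha)]^H$.*

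For the converse, define
$$m_\alpha=z^2+\frac{2z\phi(z)}{2\Phi(z)-1},\quad\text{where }2\Phi(z)-1=(1-\alpha)^{1/2},\qquad\tau_+(\alpha)=\frac34-\frac1{4m_\alpha}.\tag{4}$$
A standard normal variable conditioned to lie in $[-z,z]$ has variance $1+z^2-m_\alpha$. This is less than $z^2$, so $m_\alpha>1$.

**Proposition 3.3.** *(a) If $\tau_+(\alpha)<x<1$, there are four strata and vectors of rates $f,f'$, arbitrarily close to their midpoint $(x,x,x,x)$, such that*
$$\max\{\omega(f),\omega(f')\}<\omega(x,x,x,x).$$

*(b) If $3/4-1/(8m_\alpha-4)<x<1$, there are two strata of equal size, with $Z_2(\cdot)$ distributed as $Z_1(T-\cdot)$, and an $\eta>0$ such that $\omega(x-\eta,x+\eta)<\omega(x,x)$.*

In (b) the strata differ only by a reversal of time, and rule (1) gives them equal samples. An unequal split of the same total nevertheless gives a narrower band. The examples use piecewise linear curves from a finite-dimensional space, so the effect is not due to roughness.

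Since $m_\alpha\to1$ as $\alpha\to1$ and $m_\alpha\sim2\log(1/\alpha)$ as $\alpha\to0$, Propositions 3.2 and 3.3 give our main conclusion.

**Proposition 3.4.** *For every $\alpha\in(0,1)$,*
$$1/2<\tau_-(\alpha)\le\tau(\alpha)\le\tau_+(\alpha)<3/4 .$$
*Moreover $\tau(\alpha)\to1/2$ as $\alpha\to1$, and*
$$\frac18\le\liminf_{\alpha\to0}\Big\{\frac34-\tau(\alpha)\Big\}\log\frac1\alpha\le\limsup_{\alpha\to0}\Big\{\frac34-\tau(\alpha)\Big\}\log\frac1\alpha\le\frac12 .$$

The proof of Proposition 3.2 works for any exponent $p\le 1$ for which (3) holds. Thus (3) fails for some symmetric sets whenever $p>1-1/m_\alpha$. The constant $\kappa_\alpha$ is therefore asymptotically optimal up to a factor of four, and no positive exponent is valid at all levels.

## 4. Optimal allocation

Fix the overall sampling fraction $\pi<\tau_-(\alpha)$ and let
$$\mathcal F=\Big\{f\in(0,\tau_-(\alpha)]^H:\ \sum_hW_hf_h=\pi\Big\}.$$
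When the curves are linearly interpolated from $d$ instants, the values of $Z_h$ at these instants can be written $A_hG_h$, with $G_1,\dots,G_H$ independent standard Gaussian vectors in $\mathbb R^d$. In that case, for the maximal width criterion, put
$$\Delta_h(f)=\mathbb E\big\{d-|G_h|^2\ \big|\ \max_t|X_f(t)|\le\omega(f)\big\}.$$
This is the standardised variance that stratum $h$ loses when we condition on the band covering the mean.

**Proposition 4.1.** *Let Assumptions 1–2 hold, and let $f\in\mathcal F$ have all its rates below $\tau_-(\alpha)$. If $f$ is a local minimiser of $\omega$ on $\mathcal F$, it is the unique global minimiser on $\mathcal F$. For interpolated curves and the maximal width, this happens if and only if*
$$W_hf_h(1-f_h)\propto\Delta_h(f),\qquad h=1,\dots,H.\tag{5}$$

In terms of sample sizes, (5) reads $n_h(1-n_h/N_h)\propto\Delta_h$. The $\Delta_h$ can be evaluated from the Gaussian draws that calibrate the band. When $d=1$, $\Delta_h$ is proportional to $s(f_h)^2\operatorname{var}(Z_h)$, and (5) is Neyman's rule.

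## 5. An illustration at the usual confidence levels

Table 1 evaluates the bounds, rounded outwards. At these levels $p_\alpha$ comes from case (i) of Proposition 3.1. Case (ii) takes over only for much smaller $\alpha$.

**Table 1.** Bounds on the critical sampling rate.

| Coverage | $p_\alpha$ | $\tau_-(\alpha)$ | $\tau_+(\alpha)$ |
|---|---|---|---|
| 90% | 0.378 | 0.594 | 0.689 |
| 95% | 0.441 | 0.610 | 0.702 |
| 99% | 0.492 | 0.623 | 0.719 |

The electricity meters studied by Cardot & Josserand (2011) form four strata of at least 4725 units. For a total sample size $n\le2882$, which includes their $n=2000$, the asymptotic width of the 95% band is convex over all allocations. For $n=4000$, rule (1) would sample the largest consumers at a rate of about 0.56. This is beyond the reach of the (B) theorem, but within the range of Proposition 3.2.

## 6. Concluding remarks

Convexity is lost because of the finite population correction. With replacement, $s(x)$ becomes $x^{-1/2}$, all of whose positive powers are convex, and our proof gives convexity at every rate.

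Some Gaussian chance constraints with independent rows become convex above a certain probability level (Henrion & Strugarek, 2008). For the constraint $P(K,\sigma)\ge1-\alpha$, our examples show that no level ensures convexity in $\sigma$ in all dimensions. For small $\alpha$, however, the constraint is convex in $\sigma^{1-\kappa_\alpha}$ for every closed convex $K$.

We have not found the exact value of $\tau(\alpha)$, or the constant between $1/8$ and $1/2$ in Proposition 3.4. As with rule (1), the covariances are treated as known, for instance from an earlier period.

## Appendix: proofs

Let $\Gamma$ be the standard Gaussian law on $\mathbb R^d$. We consider probability measures
$$\nu=\mathcal Z^{-1}e^{-V}\Gamma,\qquad e^{-V(x)}=\prod_{j}\Phi(c_j-\langle v_j,x\rangle),\qquad\mathcal Z\ge1-\alpha,$$
where the product is finite. The function $V$ is smooth, nonnegative and convex, with bounded Hessian. The symbols $E$, var and cov refer to $\nu$, and $E_\Gamma$, $\operatorname{var}_\Gamma$ to $\Gamma$. Matrix norms are Hilbert–Schmidt norms. Let $\mathcal H$ be the Sobolev space with $\|g\|_{\mathcal H}^2=E(g^2+|\nabla g|^2)$.

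We use the following standard facts (Bakry et al., 2014, Chapters 3–5). The Poincaré inequality $\operatorname{var}g\le E|\nabla g|^2$ holds. The operator $Lu=\operatorname{tr}\nabla^2u-\langle x+\nabla V,\nabla u\rangle$ is self-adjoint in $L^2(\nu)$, with form domain $\mathcal H$ and core $C_c^\infty$. On its domain, Bochner's identity reads
$$E(Lu)^2=E\|\nabla^2u\|^2+E|\nabla u|^2+E\langle\nabla^2V\nabla u,\nabla u\rangle.\tag{A1}$$
For $F\in\mathcal H$, let $u$ be the centred solution of $-Lu=F-EF$. Then $\operatorname{var}F=2E\langle\nabla F,\nabla u\rangle-E(Lu)^2$, that is,
$$\operatorname{var}F=\sum_i\big\{2E(\partial_iF\,\partial_iu)-\|\partial_iu\|_{\mathcal H}^2\big\}-E\langle\nabla^2V\nabla u,\nabla u\rangle.\tag{A2}$$

For $e\in\mathbb R^d$, put $\ell_e(x)=\langle e,x\rangle$ and $\Lambda_e(g)=E(\partial_eg-\ell_eg)$. Let $\psi_e\in\mathcal H$ represent the linear form $\Lambda_e$. Define symmetric matrices $B$ and $D$ by
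$$\langle Be,e'\rangle=(\psi_e,\psi_{e'})_{\mathcal H},\qquad D=I-E(xx^{\rm T}).$$
Thus $\langle Be,e\rangle$ is the squared norm of $\Lambda_e$.

Proposition 3.1 will be reduced to the inequality $B\le(1-p)D$. The reduction follows the $L^2$ method of Cordero-Erausquin et al. (2004); see Cordero-Erausquin & Eskenazis (2025) for its use with moving sets. The role of near equality in the Poincaré inequality was brought out by Herscovici et al. (2023). The two lemmas below supply the constants.

**Lemma A1.** *If $V$ is even, then $D\ge0$ and $B\le\{1/2+3\delta_\alpha^2/(2+4\delta_\alpha)\}D$.*

*Proof.* If $F$ is even in (A2), then $\partial_iu$ is odd, so $\|\partial_iu\|_{\mathcal H}^2\ge2E(\partial_iu)^2$. This gives $\operatorname{var}F\le E|\nabla F|^2/2$, the inequality of Cordero-Erausquin et al. (2004). If $F$ is odd, then $\partial_iu$ is even, so $\|\partial_iu\|_{\mathcal H}^2\ge3\operatorname{var}(\partial_iu)$. If moreover $E\nabla F=0$, it follows that $EF^2\le E|\nabla F|^2/3$.

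The bilinear form $E\langle\nabla g,\nabla g'\rangle-\operatorname{cov}(g,g')$ is nonnegative, and equals $\Lambda_e(g)$ when $g'=\ell_e$. By the Cauchy–Schwarz inequality, $\Lambda_e(g)^2\le\langle De,e\rangle E|\nabla g|^2$. Hence $0\le B\le D$.

For $|e|=1$, the density of $\ell_e$ under $\nu$ is at most $\phi/(1-\alpha)$. Among such densities the symmetrically truncated normal has the smallest second moment, namely $1-\delta_\alpha$. Hence $D\le\delta_\alpha I$, and $C=(B+D)/2$ satisfies $0\le C\le\delta_\alpha I$.

Fix $e$, and write $\psi=\psi_e$, which is odd, and $c=Ce$. The identities $(\psi,\ell_{e'})_{\mathcal H}=\langle De,e'\rangle$ and $\Lambda_{e'}(\psi)=\langle Be,e'\rangle$ give
$$E\nabla\psi=c,\qquad E(x\psi)=De-c.\tag{A3}$$
The function $w=\ell_e-\psi$ satisfies $(w,g)_{\mathcal H}=2E(\ell_eg)$ for all $g\in\mathcal H$. So $w$ is in the domain of $L$, and $-Lw=\ell_e+\psi$. By (A1), $E(\ell_e+\psi)^2\ge E\|\nabla^2\psi\|^2+E|e-\nabla\psi|^2$. With (A3) this becomes
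$$\langle De,e\rangle\ge E\|\nabla^2\psi\|^2+E|\nabla\psi|^2-E\psi^2 .$$
Since $\nabla\psi$ is even, $E\|\nabla^2\psi\|^2\ge2(E|\nabla\psi|^2-|c|^2)$. Therefore
$$\langle De,e\rangle\ge2\langle Be,e\rangle+E|\nabla\psi|^2-3E\psi^2-2|c|^2 .$$
The inequality for odd functions, applied to $\psi-\ell_c$, gives
$$E|\nabla\psi|^2-3E\psi^2\ge|c|^2-6E(\ell_c\psi)+3E\ell_c^2=10|c|^2-6\langle De,c\rangle-3\langle Dc,c\rangle .$$
Combining the last two inequalities with $B=2C-D$ yields $3\langle D(e+c),e+c\rangle\ge4\langle c,e\rangle+8|c|^2$. In matrix form,
$$3(I+C)D(I+C)\ge4C(I+2C).$$
As $(1+2y)/(1+y)^2$ decreases for $y\ge0$,
$$3D\ge4C(I+2C)(I+C)^{-2}\ge\frac{4(1+2\delta_\alpha)}{(1+\delta_\alpha)^2}\,C .$$
Substituting this into $B=2C-D$ proves the lemma. ∎

For $\alpha<1/2$, put $\xi=\{-2\log(1-\alpha)\}^{1/2}$, and let $r>\xi$ solve $r\log(r/\xi)=1$. Put $\epsilon=\phi(y)/\{y\Phi(y)\}$ with $y=\Phi^{-1}(1-\alpha)$. Define
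$$\kappa_\alpha=\epsilon+(1+\epsilon)\min_{j=1,2,\dots}\big\{(1+1/j)\,r+3^j\xi\big\}.\tag{A4}$$
As $\alpha\to0$ we have $\epsilon\sim\alpha$, $\xi\sim(2\alpha)^{1/2}$ and $r\sim2/\log(1/\alpha)$. Hence $\kappa_\alpha\sim2/\log(1/\alpha)$.

**Lemma A2.** *If $\alpha<1/2$, then $D\ge0$ and $B\le\kappa_\alpha D$.*

*Proof.* Let $U(x)=V(x)+|x|^2/2$, so that $I\le\nabla^2U\le MI$ for some $M$. Let $\Theta$ be the Brenier map from $\Gamma$ to $\nu$. It is the gradient of a convex function and a smooth diffeomorphism (Cordero-Erausquin & Figalli, 2019). The contraction theorem, applied to $\Theta$ and to its inverse, shows that $J=\nabla\Theta$ satisfies $M^{-1/2}I\le J\le I$ (Caffarelli, 2000; Chewi & Pooladian, 2023). The change of variables formula is
$$U\{\Theta(x)\}-\log\det J(x)=|x|^2/2-\log\mathcal Z.\tag{A5}$$

Fix a unit vector $e$ and put
$$S(x)=\langle e,x-\Theta(x)\rangle,\qquad R=\nabla S=(I-J)e,\qquad v=1-\operatorname{var}\ell_e .$$
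Gaussian integration by parts gives $E_\Gamma\{\ell_e\,g(\Theta)\}=E_\Gamma\langle Je,(\nabla g)(\Theta)\rangle$. Hence $\Lambda_e(g)=E_\Gamma\{\langle R,(\nabla g)(\Theta)\rangle+S\,g(\Theta)\}$, and
$$\langle Be,e\rangle\le E_\Gamma|R|^2+E_\Gamma S^2=E_\Gamma|R|^2+\operatorname{var}_\Gamma S+(E\ell_e)^2.\tag{A6}$$

We need two estimates on $J$. The first is the remainder in the transport proof of Talagrand's inequality (Cordero-Erausquin, 2002). Integrating (A5), and using $E_\Gamma\langle x,x-\Theta\rangle=E_\Gamma\operatorname{tr}(I-J)$, gives
$$-\log\mathcal Z=E_\Gamma\big\{V(\Theta)+|x-\Theta|^2/2-\operatorname{tr}(I-J)-\log\det J\big\}.$$
Since $V\ge0$ and $-y-\log(1-y)\ge y^2/2$ on $[0,1)$,
$$E_\Gamma\|I-J\|^2\le\xi^2.\tag{A7}$$

The second estimate follows the method of Kolesnikov (2013). Write $\Theta_y(x)=\Theta(x+ye)$ and $J_y(x)=J(x+ye)$. Both $U$, on $\mathbb R^d$, and $-\log\det$, on $\{0<J\le I\}$, are strongly convex with modulus one. Subtracting (A5) at $x$ from (A5) at $x+ye$ therefore gives
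$$y\ell_e+\frac{y^2}2\ge\langle\nabla U(\Theta),\Theta_y-\Theta\rangle-\operatorname{tr}\{J^{-1}(J_y-J)\}+\frac{|\Theta_y-\Theta|^2+\|J_y-J\|^2}2 .$$
The field $Y=(\Theta_y-\Theta)\circ\Theta^{-1}$ is bounded and has a bounded derivative. The first two terms on the right have total expectation $E(\langle\nabla U,Y\rangle-\operatorname{div}Y)=0$. Take expectations, divide by $y^2/2$ and let $y\to0$. Fatou's lemma gives $E_\Gamma|Je|^2+E_\Gamma\|\partial_eJ\|^2\le1$.

Now $\nabla R=-\partial_eJ$, by the symmetry of third derivatives. The Gaussian Poincaré inequality gives $1-E_\Gamma|Je|^2\le v$, and $J^2\le J$. Hence
$$E_\Gamma\|\nabla R\|^2\le v,\qquad E_\Gamma\langle R,e\rangle\le v.\tag{A8}$$
Since $|R|^2\le\|I-J\|\langle R,e\rangle$, Hölder's inequality with (A7) and (A8) gives
$$(E_\Gamma|R|^{4/3})^{3/2}\le\xi v.\tag{A9}$$

We now gain a logarithm, in the manner of Talagrand (1994). Let $A=E_\Gamma|R|^2$. If $A>0$, the Gaussian logarithmic Sobolev inequality and Jensen's inequality for the law $|R|^2\Gamma/A$ give
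$$2v\ge E_\Gamma\Big(|R|^2\log\frac{|R|^2}A\Big)\ge-3A\log\frac{E_\Gamma|R|^{4/3}}{A^{2/3}}\ge2A\log\frac A{\xi v}.$$
Thus $A\le rv$, which also holds if $A=0$.

Let $a_k$ be the squared norm of the Hermite component of degree $k$ of $S$, so that $A=\sum ka_k$. Nelson's hypercontractive inequality from $L^{4/3}(\Gamma)$ to $L^2(\Gamma)$, with (A9), gives $\sum_k3^{1-k}ka_k\le\xi v$. For every $j\ge1$, splitting the sum at $k=j$ then gives
$$\operatorname{var}_\Gamma S=\sum_{k\ge1}a_k\le3^j\xi v+A/j .$$

It remains to bound $E\ell_e$. The function $q(y)=E_\Gamma e^{-V(x+ye)}$ is the Gaussian measure of a translated polyhedron in a space of higher dimension. So $\Phi^{-1}\circ q$ is concave, by the inequality of Ehrhard (1983). With $y_0=\Phi^{-1}(\mathcal Z)>0$, this gives $q''(0)\le-y_0q'(0)^2/\phi(y_0)$. Here $q'(0)=\mathcal ZE\ell_e$ and $q''(0)=-\mathcal Z\langle De,e\rangle$. Hence $D\ge0$ and, since $\phi(y)/\{y\Phi(y)\}$ decreases for $y>0$,
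$$(E\ell_e)^2\le\epsilon\langle De,e\rangle,\qquad v=\langle De,e\rangle+(E\ell_e)^2\le(1+\epsilon)\langle De,e\rangle .$$
Inserting these bounds into (A6) proves the lemma. ∎

**Proof of Proposition 3.1.** In both cases the origin is interior to $K_0$ and $K_1$. Dilate the two sets by a factor slightly above one and intersect them with a large ball. By a passage to the limit, it suffices to treat compact sets with $P(K_i,\sigma_i)>1-\alpha$.

Take a dense sequence of unit vectors $a_j$, arranged in opposite pairs, and let $b_j(\lambda)>0$ be the support function of $K_\lambda$ at $a_j$. It is affine in $\lambda$. The polyhedra $\{x:\langle a_j,x\rangle\le b_j(\lambda),\ j\le2k\}$ decrease to $K_\lambda$ as $k\to\infty$. It therefore suffices to prove, for fixed $k$ and all small $\zeta>0$, that $\log Q(\lambda,1)$ is concave, where
$$Q(\lambda,\theta)=\mathbb E\prod_{j\le2k}\Phi\Big\{\frac{\theta b_j(\lambda)-\langle a_j,\sigma_\lambda G\rangle}\zeta\Big\},\qquad\theta\ge1 .$$
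We take $\zeta$ small enough that $Q(0,1)$ and $Q(1,1)$ exceed $1-\alpha$.

We first show that $\partial_\lambda^2\log Q\le0$ at any point $(\lambda_0,\theta)$ where $Q\ge1-\alpha$. Let $\eta_i(\lambda)$ be the logarithm of the $i$th coordinate of $\sigma_\lambda/\sigma_{\lambda_0}$. Then
$$Q=(2\pi)^{-d/2}\int\exp\Big\{-V(x,\lambda)-\sum_i\big(x_i^2e^{-2\eta_i}/2+\eta_i\big)\Big\}dx,$$
where $V(x,\lambda)=-\sum_j\log\Phi[\{\theta b_j(\lambda)-\langle a_j,\sigma_{\lambda_0}x\rangle\}/\zeta]$ is jointly convex. The function $V(\cdot,\lambda_0)$ defines a measure $\nu$ as above, with $\mathcal Z=Q(\lambda_0,\theta)$, and it is even in case (i).

Let dots denote derivatives in $\lambda$ at $\lambda_0$, and put $\beta_i=\dot\eta_i$. Since $\sigma_\lambda^p$ is affine, $\ddot\eta_i=-p\beta_i^2$. With $F=-\dot V+\sum\beta_i(x_i^2-1)$,
$$\partial_\lambda^2\log Q=\operatorname{var}F-E\ddot V-\sum_i\beta_i^2(2Ex_i^2-pD_{ii}).$$
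Apply (A2) to $F$. The terms involving $V$ add up to
$$-E\big(\ddot V+2\langle\nabla\dot V,\nabla u\rangle+\langle\nabla^2V\nabla u,\nabla u\rangle\big),$$
which is nonpositive by joint convexity. Let $e_i$ be the coordinate vectors and write $\partial_iu=\beta_ix_i-g_i$. Then
$$\begin{aligned}\partial_\lambda^2\log Q&\le\sum_i\big\{4\beta_iE(x_i\partial_iu)-\|\partial_iu\|_{\mathcal H}^2-\beta_i^2(2Ex_i^2-pD_{ii})\big\}\\&=\sum_i\big\{2\beta_i\Lambda_{e_i}(g_i)-\|g_i\|_{\mathcal H}^2-(1-p)\beta_i^2D_{ii}\big\}\\&\le\sum_i\beta_i^2\{B_{ii}-(1-p)D_{ii}\}.\end{aligned}$$
This is nonpositive by Lemma A1 or Lemma A2.

We must still show that $Q(\lambda,1)$ does not fall below $1-\alpha$ between the endpoints. The function $Q$ is continuous and increasing in $\theta$, and tends to one uniformly in $\lambda$ as $\theta\to\infty$. Let $\theta_*$ be the least $\theta\ge1$ with $\min_\lambda Q(\lambda,\theta)\ge1-\alpha$. Then $\log Q(\cdot,\theta_*)$ is concave, so
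$$\min_\lambda Q(\lambda,\theta_*)\ge\min\{Q(0,1),Q(1,1)\}>1-\alpha .$$
By continuity $\theta_*=1$, and the proof is complete. ∎

**Proof of Proposition 3.2.** Let $b_0,b_1$ have coverage at least $1-\alpha$ at the rates $f,f'\in(0,\tau_-(\alpha)]^H$, respectively. With $p=p_\alpha$, put
$$b_\lambda=(1-\lambda)b_0+\lambda b_1,\qquad\bar s_h^{\,p}=(1-\lambda)s(f_h)^p+\lambda s(f_h')^p .$$
On a finite grid $t_1,\dots,t_d$, write $Z_h=A_hG_h$ and
$$K(b)=\Big\{(x_1,\dots,x_H):\ \Big|\sum_h(A_hx_h)_j\Big|\le b(t_j),\ j\le d\Big\}.$$
These sets are closed, convex and symmetric, and $(1-\lambda)K(b_0)+\lambda K(b_1)\subset K(b_\lambda)$. Apply Proposition 3.1 with scales that are constant on each block, and let the grid increase to a dense set. This gives
$$\mathbb P\Big(\Big|\sum_h\bar s_hZ_h\Big|\le b_\lambda\text{ on }[0,T]\Big)\ge1-\alpha.\tag{A10}$$
By (2), $s\{(1-\lambda)f_h+\lambda f_h'\}\le\bar s_h$. By Anderson's inequality, $b_\lambda$ therefore has coverage at least $1-\alpha$ at $(1-\lambda)f+\lambda f'$. The convexity of $\rho$ gives the result. ∎

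**Proof of Proposition 3.3.** Take $z$ and $m=m_\alpha$ from (4). Fix $\theta\in(0,1]$, and put $c=z(1-1/m)/\theta>0$ and $q=z+c$. Consider the rates
$$f^\eta=(x-\eta,\ x+\eta,\ x+\theta\eta,\ x-\theta\eta),\qquad\sigma_h=s(f_h^\eta)/s(x).$$
Let $g_1,g_2\in\mathbb R$ and $G_3,G_4\in\mathbb R^k$ be independent and standard Gaussian. Define a Gaussian vector $X$ with coordinates
$$X_{i,u}=\sigma_ig_i+c\,\sigma_{i+2}\frac{\langle u,G_{i+2}\rangle}{k\,\mathbb E|g_1|},\qquad i=1,2,\quad u\in\{-1,1\}^k .$$
By the law of large numbers, $\max_u|X_{i,u}|\to\sigma_i|g_i|+c\sigma_{i+2}$ as $k\to\infty$. For small $\eta$ it follows that
$$\log\mathbb P(\max|X_{i,u}|\le q)\to\Psi(z_1)+\Psi(z_2),\qquad\Psi=\log(2\Phi-1),\quad z_i=\frac{q-c\sigma_{i+2}}{\sigma_i}.$$

Put $\chi=3-4x$ and $y=-\eta s'(x)/s(x)$. By (2), up to terms of order $y^3$,
$$\sigma_1=1+y+\chi y^2/2,\qquad\sigma_3=1-\theta y+\chi\theta^2y^2/2,$$
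and so
$$z_1=z-\frac zm\,y+\Big\{\frac zm-\frac\chi2(z+c\theta^2)\Big\}y^2 .$$
The expansion of $z_2$ is obtained by changing the sign of $y$. Since $\Psi''(z)=-m\Psi'(z)/z$,
$$\Psi(z_1)+\Psi(z_2)=\log(1-\alpha)+\frac{z\Psi'(z)}m\big[1-\chi\{m+\theta(m-1)\}\big]y^2+O(|y|^3).$$
The square bracket is positive for small $\theta$ in case (a), and for $\theta=1$ in case (b). Fix any sufficiently small $\eta>0$, then decrease $q$ slightly, and then take $k$ large. The probability $\mathbb P(\max|X_{i,u}|\le q)$ now exceeds $1-\alpha$ at $f^{\eta}$ and $f^{-\eta}$, and is less than $1-\alpha$ at $f^0$.

We turn $X$ into a curve in a way that handles both criteria. Let $\mathcal B$ be the set of vectors $(b_{i,u})$ such that $\mathbb P(|X_{i,u}|\le b_{i,u}\text{ for all }i,u)\ge1-\alpha$ at $f^0$. It is closed, stable under increases of the coordinates, and convex by log-concavity (Prékopa, 1973). It does not contain $(q,\dots,q)$. By separation, there are weights $w_{i,u}\ge0$ with sum one, and $q'>q$, such that $\sum w_{i,u}b_{i,u}\ge q'$ on $\mathcal B$. By symmetry we may take $w_{1,u}=w_{2,u}$.

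Choose $a\in(q/q',1)$ and disjoint nonempty closed intervals $I_{i,u}\subset[0,T]$ of lengths at least $aw_{i,u}T$, with $I_{2,u}=T-I_{1,u}$. Let the curve equal $X_{i,u}$ on $I_{i,u}$, be linear between these intervals, and be constant near $0$ and $T$. It has the form $\sum s(f_h)Z_h$ with independent $Z_h$. By the finite population Central Limit Theorem, strata filled with independent copies of $W_h^{-1/2}Z_h$ satisfy Assumption 2 almost surely.

The constant band $q$ has the required coverage at $f^{\pm\eta}$. If a band has the required coverage at $f^0$, its minima over the $I_{i,u}$ form a point of $\mathcal B$, so its average is at least $aq'$. For both criteria, therefore,
$$\omega(f^{\pm\eta})\le q<aq'\le\omega(f^0).$$
This proves (a). When $\theta=1$, strata 1 and 4 have the same rate, as do strata 2 and 3. Merging each pair gives (b). ∎

**Proof of Proposition 4.1.** By convexity, a local minimiser $f$ is global on $\mathcal F$. Suppose that $f'\ne f$ is another minimiser, and define $f''$ by $s(f_h'')^p=\{s(f_h)^p+s(f_h')^p\}/2$, with $p=p_\alpha$. By (A10), $\omega(f'')\le\omega(f)$.

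Since $s^p$ is decreasing and strictly convex, $f_h''\le(f_h+f_h')/2<\tau_-(\alpha)$, and the first inequality is strict for some $h$. We can thus reach a point of $\mathcal F$ by strictly increasing every coordinate of $f''$. By monotonicity and scaling, this strictly decreases $\omega$, which is a contradiction.

For the second statement, let $K=K(1)$ be as in the proof of Proposition 3.2. Then $\omega(f)$ is the solution of $P\{K,s(f)/\omega\}=1-\alpha$. The function $P(K,\cdot)$ is smooth, and differentiating the Gaussian density gives $\partial\log P/\partial\log\sigma_h=-\Delta_h$ at this point.

In polar coordinates, the conditioning event truncates the radius of $(G_1,\dots,G_H)$ from above, at a finite value on an open set of directions. Hence $\sum_h\Delta_h>0$. The implicit function theorem and (2) give
$$\frac{\partial\log\omega}{\partial f_h}=-\frac{\Delta_h}{2f_h(1-f_h)\sum_i\Delta_i}.$$
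Since $\omega$ is convex, $f$ minimises it on $\mathcal F$ exactly when this gradient is proportional to $(W_1,\dots,W_H)$. This is (5). ∎
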